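# Sample Selection with a High-Probability Regret Guarantee: Rare Groups Are Oversampled Only When There Are Many of Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stratified trial that minimizes worst-case expected regret enrolls each group in proportion to the 2/3 power of its size, and so oversamples minorities. We show that this conclusion can reverse when regret must instead be small with a prescribed probability. A lone minority of relative size $a$ then receives a sample share of order $a^2\log(1/a)$. Oversampling returns once the population contains about $\log_4(1/a)$ such minorities, and we locate this transition with its sharp constant. We also solve the two-group problem exactly at 95% confidence, and give a selection for arbitrary populations that is asymptotically optimal as either the confidence level or the effective number of groups grows.

## 1 Introduction

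A randomized trial is usually run once, and its sponsors are used to promises that hold with high probability, as in a power calculation. The corresponding promise about welfare is that, with probability 95%, the treatment policy chosen after the trial comes within $\varepsilon$ of the best one. Whom should the trial enroll to make $\varepsilon$ as small as possible?

When the promise concerns *expected* regret, the answer is known. Hu, Zhu, Brunskill and Wager (2024) study groups with population shares $\alpha_g$, each of which gets its own treatment decision. With equal noise levels, their minimax selection has $n_g\propto\alpha_g^{2/3}$, so even a utilitarian planner oversamples minorities. We keep their model, welfare function and decision rules, and replace the mean of regret by a quantile.

One might expect this change to affect only constants. In fact it moves the exponent from $2/3$ to $2$, on the other side of proportional sampling. Moreover, the enrollment of a minority comes to depend exponentially on the *number* of minorities. Suppose that a few large groups coexist with $m$ minorities of relative size about $a$. At every fixed confidence level above one half, the average minority receives the sample share
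$$
a^{o(1)}\min\{4^m a^2,\ a^{2/3}\}.
$$
The switch from undersampling to oversampling happens when $4^ma/m^2$ is of constant order. With one majority, equal minorities and 95% confidence, the critical value is about $1.11$.

Section 2 proves these results. Section 3 shows that the reversal is not only asymptotic: with two groups and confidence of at least 95%, the smaller group is always undersampled. It also recovers the two-thirds rule and proportional sampling as limits of one selection. Section 4 revisits the vaccine example of Hu et al.

### 1.1 Related work

The minimax-regret analysis of treatment choice with covariates goes back to Manski (2004) and Stoye (2009). Manski and Tetenov (2016) obtained a two-thirds allocation by minimizing upper bounds on expected regret, and Hu et al. (2024) proved it minimax in the Gaussian model.

Several papers look beyond expected regret. Manski and Tetenov (2023) propose judging treatment rules by quantiles of their sampling performance, and our criterion follows that proposal. Kitagawa, Lee and Qiu (2022) study nonlinear transformations of regret, and Ma, Verchand and Samworth (2024) study minimax quantiles of estimation error. Guggenberger, Mehta and Pavlov (2026) consider quantiles of the outcome distribution, which is a different object. To our knowledge, none of these papers optimizes the division of a sample among groups.

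High-probability guarantees are standard in ranking and selection (Bechhofer, 1954). Zhou, Chen and Li (2014) give order-optimal guarantees of this kind for the aggregate regret of choosing several arms. Tao et al. (2019) and Ouhamma et al. (2021) bound expected aggregate losses in thresholding bandits. Bounds up to constant factors cannot answer our question, because the enrollment of a rare group is decided by lower-order terms in the regret.

Our adversary maximizes a tail probability of a sum of independent two-point variables, as in the problems of Samuels (1966) and Feige (2006). Here the size and probability of each loss are linked by a Gaussian tail instead of a mean constraint.

## 2 Quantile-Minimax Sample Selection

There are $G$ groups with weights $\alpha_g>0$. The trial enrolls an even number $n_g$ of units from group $g$, with $\sum_g n_g\le N$, and treats half of them. Outcomes are independent, with law $N(b_g-\tau_g/2,s_{0,g}^2)$ under control and $N(b_g+\tau_g/2,s_{1,g}^2)$ under treatment. The variances are known and positive, while $b$ and $\tau$ are unknown. A possibly randomized rule maps the data to $\delta\in\{0,1\}^G$ and incurs regret
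$$
R=\sum_g\alpha_g\tau_g\{I(\tau_g>0)-\delta_g\}.
$$

We call $a_g=\alpha_g\sqrt{2(s_{0,g}^2+s_{1,g}^2)}$ the *stake* of group $g$. A set of groups is *undersampled* if its share of the sample is below its share of the total stake, and *oversampled* if it is above. With equal noise levels, stake shares are population shares.

**Definition 1.** Fix $\eta\in(0,1/2)$. The worst-case quantile regret of a selection $\mathbf n$ is
$$
H^\eta(\mathbf n)=\inf\Big\{\varepsilon>0:\ \inf_\delta\sup_{b,\tau}\mathbb P(R\ge\varepsilon)\le\eta\Big\}.
$$

Write $\Phi^c=1-\Phi$, and let $z>0$ solve $\Phi^c(z)=\eta$. The Gaussian hazard rate $h=\phi/\Phi^c$ is strictly increasing, and $t\le h(t)\le t+1$ for $t\ge0$. Put $\beta=\sqrt{2/\pi}$ and $C_0=\max_t t\Phi^c(t)\approx0.17$. For a nonnegative vector $u$ of any length, define
$$
F(u)=\max_{d\ge0}\ \mathbb P\Big(\sum_g d_gB_g\ge1\Big),\qquad B_g\sim\text{Bernoulli}\big(\Phi^c(d_gu_g)\big)\text{ independent}.\tag{1}
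$$
We say that group $g$ *errs* if $B_g=1$. Truncating $d_g$ at 1 can only raise the probability, so we take $d_g\le1$, and the maximum exists by upper semicontinuity. If the threshold 1 in (1) is replaced by $x>0$, the maximum becomes $F(xu)$.

The next two lemmas reduce sample selection to an optimization problem. All lemmas are proved in Appendix B.

**Lemma 2.1.** *Let $u_g=\varepsilon\sqrt{n_g}/a_g$. Then $\inf_\delta\sup_{b,\tau}\mathbb P(R\ge\varepsilon)=F(u)$. The infimum is attained by treating the groups with a positive difference in means, using a fair coin for unsampled groups.*

**Lemma 2.2.** *The function $F$ is symmetric, continuous and nonincreasing in each coordinate, and $F(u)\ge\Phi^c(\min_g u_g)$. For each compact $\mathcal U\subset(0,\infty)^k$, there are $c_1>0$ and $c_2\ge1$ such that*
$$
c_1x\le F((1-x)u)-F(u)\le c_2x,\qquad u\in\mathcal U,\ x\in[0,1].
$$

Thus $H^\eta(\mathbf n)$ is infinite if some $n_g=0$. Otherwise it is the unique $\varepsilon$ with $F(u)=\eta$, and this equation extends $H^\eta$ to real sample sizes. We call a minimizer over real $\mathbf n$ *quantile-minimax*. Since $H^\eta$ is monotone and homogeneous of degree $-1/2$, rounding down to even integers costs a factor $1+O(1/N)$ in any fixed population. The quantile-minimax selections are exactly those of total size $N$ with $n_g\propto a_g^2u_g^2$, where $u$ solves
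$$
\text{minimize }\sum_g a_g^2u_g^2\quad\text{subject to}\quad F(u)\le\eta.\tag{2}
$$
In particular, the optimal shares do not depend on $N$.

**Theorem 2.3.** *Fix $\eta\in(0,1/2)$, $\Gamma\ge1$, and the stakes of $k\ge1$ large groups. Add $m\ge1$ minorities with stakes in $[a,\Gamma a]$, and consider any sequence of populations along which $ma^{2/3}\to0$. Let $\ell=\log(1/a)$, and let $S$ be the minorities' total share in any quantile-minimax selection.*

*(i) If $8^ma^2/m\to0$, then $S\asymp a^2\max\{m^2\ell,\ 4^m/m\}$. In the symmetric case, where $k=1$, the large group has stake 1, and $\Gamma=1$,*
$$
S=(1+o(1))\,a^2\max\Big\{\frac{4m^2\ell}{z^2},\ \frac{4^m}{\theta m}\Big\},\qquad \theta=\frac{2e^2}{\pi h(z)^2}.\tag{3}
$$

*(ii) If $\liminf m/\log_2(1/a)>2/3$, then $S\asymp ma^{2/3}$.*

*(iii) In all cases, $S=a^{o(1)}\,m\min\{4^ma^2,\ a^{2/3}\}$.*

Under expected regret, by contrast, $S\asymp ma^{2/3}$ for every $m$.

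**Corollary 2.4.** *In the setting of Theorem 2.3, suppose that $4^ma/m^2\to r\in[0,\infty]$. The ratio of the minorities' sample share to their stake share tends to 0 if $r=0$ and to infinity if $r=\infty$. In the symmetric case it tends to $r/\theta$.*

The transition therefore occurs at $m=\log_4(1/a)+\log_2\log(1/a)+O(1)$. For $\eta=0.05$, we have $\theta\approx1.11$.

*Proof of Theorem 2.3.* Write the variable in (2) as $(u,w)$, with $u$ for the large groups and $w$ for the minorities, and split the objective accordingly as $V(u)+X(w)$. Let $u^\circ$ solve (2) for the large groups alone, with value $V^\circ$. In the symmetric case, $u^\circ=z$ and $V^\circ=z^2$. Take $c_1,c_2$ from Lemma 2.2 for the set $\{u:\min_g u_g\ge z,\ V(u)\le4V^\circ\}$. Given $d$, let $Y$ and $Y'$ be the parts of the sum in (1) due to the large groups and to the minorities.

**Step 1: feasible selections.** Fix $\gamma\in(0,1)$ and let $\mathcal U=\{tu^\circ:1\le t\le1+\gamma\}$. Suppose that $w$ satisfies
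$$
F(u,w)\le F(u)+\xi\quad\text{for all }u\in\mathcal U,\qquad\text{where }\xi\to0.\tag{4}
$$
By Lemma 2.2, the point $(u^\circ/(1-\xi/c_1),w)$ is then feasible, at cost $V^\circ+O(\xi)+X(w)$. We use this twice, each time with $w=(\omega,\dots,\omega)$.

First, $\mathbb P(Y\ge1-y)\le F(u)+c_2y$ for all $y\ge0$, and $\mathbb EY'\le C_0m/\omega$. Conditioning on $Y'$ gives (4) with $\xi=c_2C_0m/\omega$. Denote the optimal value of (2) by $V^\circ+\Delta$. The choice $\omega=a^{-2/3}$ shows that, for every $m$,
$$
\Delta=O(ma^{2/3}).\tag{5}
$$

With few minorities one can do much better, because their small errors are of no use to the adversary.

**Lemma 2.5.** *For each compact $\mathcal U\subset(0,\infty)^k$, there are $A,x_0>0$ with the following property. If $F(xw)\le e^{-Ax}$ for all $x\in(0,1]$, then*
$$
F(u,w)\le F(u)+F(x_0w)\quad\text{for all }u\in\mathcal U.
$$
*When $k=1$, one may take $x_0=1$ and $A=\max_{u\in\mathcal U}uh(u)$.*

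**Lemma 2.6.** *Let $f_m(y)=F(y,\dots,y)$, with $m$ coordinates. There are constants $\rho_m>0$, with $\rho_m\sim e\beta m2^{-m}$ as $m\to\infty$, such that*
$$
f_m(y)\le\min\big\{2^me^{-y^2/(2m)},\ e^{-\rho_my}\big\}\quad\text{for all }y>0.
$$

Under the assumption of (i), take
$$
\omega=\max\big\{A/\rho_m,\ 2(1+\gamma)\sqrt{m\ell}/x_0\big\}.
$$
The two lemmas give (4) with $\xi=2^m\exp\{-x_0^2\omega^2/(2m)\}$. We have $\omega^2/m^2\gtrsim\max\{4^m/m^4,\ell/m\}\to\infty$, so
$$
\xi\le\exp\{-(2-o(1))(1+\gamma)^2\ell\}=o(a^2).
$$
Hence $\Delta\le\Gamma^2a^2m\omega^2+o(a^2)$. The assumption of (i) implies $2^m\le a^{-2/3-o(1)}$, and we obtain
$$
\Delta=O\big(a^2\max\{m^2\ell,4^m/m\}\big)=o(2^{-m}).\tag{6}
$$
In the symmetric case, letting $\gamma\downarrow0$ sharpens this to
$$
\Delta\le(1+o(1))\,a^2\max\Big\{4m^2\ell,\ \frac{z^2h(z)^2\,4^m}{e^2\beta^2m}\Big\}.\tag{7}
$$

**Step 2: consequences of optimality.** Now let $(u,w)$ be optimal. Since $F(u)\le F(u,w)\le\eta$, we have $V(u)\ge V^\circ$. Therefore
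$$
X(w)\le\Delta\qquad\text{and}\qquad S=(1+o(1))X(w)/V^\circ.\tag{8}
$$
Together with (5)–(7), this gives the upper bounds in (i) and (ii).

The large groups leave little slack in the constraint. For $x=(\eta-F(u))/c_2$, Lemma 2.2 gives $F((1-x)u)\le\eta$. Thus $(1-x)^2(V^\circ+\Delta)\ge V^\circ$, and so $\eta-F(u)=O(\Delta)$.

By independence of $Y$ and $Y'$,
$$
\eta\ge F(u)+(1-F(u))F(w)\qquad\text{and}\qquad\eta\ge F((1-x)u)\,F(xw)\quad\text{for }x\in(0,1).
$$
It follows that
$$
F(w)=O(\Delta)\qquad\text{and}\qquad1-F(xw)\ge\lambda x-O(\Delta+x^2),\tag{9}
$$
with $\lambda=c_1$. In the symmetric case we may take $\lambda=zh(z)$. Indeed, there $u=z+O(\Delta)$, and we can expand the bound $1-F(xw)\ge1-\eta/\Phi^c((1-x)u)$ around $z$.

**Step 3: lower bounds.** Let $\bar w=(\sum_gw_g^2/m)^{1/2}$, so that $X(w)\ge a^2m\bar w^2$. We compare (9) with two strategies for the adversary.

**Lemma 2.7.** *For $w\in(0,\infty)^m$, $x>0$ and $j\in\{1,\dots,m\}$,*
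$$
F(w)\ge2^{-m}e^{-\bar w^2/(2m)-\bar w}\qquad\text{and}\qquad1-F(xw)\le2^{-m}e^{\beta xm\bar w/j}\sum_{i<j}\binom mi.
$$

Consider (i). If $m=o(\ell)$, then $\Delta\le a^{2-o(1)}$ by (6). The first bounds in (9) and Lemma 2.7 give $\bar w^2/(2m)+\bar w\ge(2-o(1))\ell$. Since $\bar w^2\le4m\ell$ would force $\bar w=o(\ell)$, we conclude that
$$
m\bar w^2\ge(4-o(1))m^2\ell.\tag{10}
$$
If $m\to\infty$, use the second bounds with $j=1$ and $x=e2^{-m}/\lambda$. Because $\Delta=o(2^{-m})$, they give $e^{\beta xm\bar w}\ge e-o(1)$, that is,
$$
m\bar w^2\ge(1-o(1))\frac{\lambda^2\,4^m}{e^2\beta^2m}.\tag{11}
$$
After passing to a subsequence, one of three cases holds:

- $m$ is bounded. Then (10) applies and is the larger bound.
- $m\to\infty$ and $m=o(\ell)$. Then both bounds apply.
- $m\gtrsim\ell$. Then (11) applies and is the larger bound.

In each case the lower bound matches (6), and in the symmetric case it matches (7). This proves (i).

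For (ii), there is $\zeta>0$ such that eventually $2^{-m}\le a^{2/3}e^{-2\zeta m}$. Choose $q\in(0,1/2)$ small enough that $\sum_{i<qm}\binom mi\le e^{\zeta m}$, and let $j=\lceil qm\rceil$. Take $x=Cma^{2/3}$. By (5) and (9), a large enough constant $C$ ensures $1-F(xw)\ge a^{2/3}$. Lemma 2.7 then gives $\beta x\bar w/q\ge\zeta m$. Hence $\bar w\gtrsim a^{-2/3}$ and $X(w)\gtrsim ma^{2/3}$.

For (iii), parts (i) and (ii) leave only subsequences with $m/\log_2(1/a)\to2/3$. The upper bound follows from (5) and (8). For the lower bound, note that (9) also holds for every subvector of $w$. Take a subvector of length $m'=\lfloor(1-\gamma)m\rfloor$. Then $\Delta=o(2^{-m'})$ by (5), so the proof of (11) gives
$$
X(w)\gtrsim a^24^{m'}/m'=a^{2/3+4\gamma/3+o(1)}.
$$
Letting $\gamma\downarrow0$ completes the proof. ∎

*Proof of Corollary 2.4.* The stake share is of order $ma$, and equals $(1+o(1))ma$ in the symmetric case. If $r<\infty$, then (i) applies and $am\ell\to0$, which gives the claim. If $r=\infty$, pass to a subsequence along which $m/\log_2(1/a)$ has a limit in $[0,\infty]$. Use (i) if the limit is below $2/3$, and (iii) otherwise. ∎

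The reason for the reversal is easiest to see with one majority. Under expected regret, every minority error adds to the objective. Under a quantile, a small minority error matters only if it pushes a majority error past $\varepsilon$. To arrange this, the adversary lowers the majority's loss to $(1-x)\varepsilon$, which raises its error probability by a factor $1+O(x)$. But failure now also requires some minority to err, and with probability at least $2^{-m}$ none does. The trade stops paying once the minorities' weighted standard errors fall to about $m2^{-m}\varepsilon$. Beyond that point, minority samples serve only to prevent rare errors as large as $\varepsilon$ itself.

## 3 Conventional Sample Selections under a Quantile Criterion

We now turn to fixed populations. The two theorems of this section are proved in Appendix A.

### 3.1 Two Groups

At the confidence levels used in practice, a minority need not be rare to be undersampled.

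**Theorem 3.1.** *Let $G=2$, $a_1<a_2$ and $\eta\le0.05$. Every quantile-minimax selection satisfies*
$$
(a_1/a_2)^2\le n_1/n_2<a_1/a_2.
$$
*For $\eta=0.05$, the selection is unique and has $n_g\propto a_g^2u_g^2$, where*
$$
\Phi(u_1)\Phi(u_2)=0.95,\qquad\frac{a_1^2u_1\Phi(u_1)}{\phi(u_1)}=\frac{a_2^2u_2\Phi(u_2)}{\phi(u_2)}.\tag{12}
$$

### 3.2 Many Groups or High Confidence

Let $L=\log(1/\eta)$ and $v_g=a_g/\sqrt{n_g}$. The Chernoff bound on quantile regret is
$$
\bar H(\mathbf n)=\inf_{\kappa>0}\frac{L+\sum_g\psi(\kappa v_g)}{\kappa},\qquad\psi(x)=\max_{t\ge0}\log\big\{1+\Phi^c(t)(e^{xt}-1)\big\}.
$$
Let $\bar{\mathbf n}$ minimize $\bar H$. For fixed $\kappa$ the objective is separable, and the first-order condition is
$$
\bar n_g^{3/2}\propto a_g\,\psi'\big(\kappa a_g/\sqrt{\bar n_g}\big).
$$
We have $\psi'(x)\to C_0$ as $x\to0$ and $\psi'(x)\sim x$ as $x\to\infty$. This selection therefore passes from $n_g\propto a_g^{2/3}$ for small $\kappa$ to $n_g\propto a_g$ for large $\kappa$.

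Define the effective number of groups as $G_*=(\sum_ga_g^{2/3})^2/\sum_ga_g^{4/3}$, and write $\operatorname{gap}(\mathbf n)=H^\eta(\mathbf n)/\min H^\eta-1$.

**Theorem 3.2.** *There is a universal constant $C$ such that, for all stakes and all $\eta\le0.05$,*
$$
\operatorname{gap}(\bar{\mathbf n})\le\frac{C}{\sqrt{L+G_*}}.
$$
*The selection $n_g\propto a_g^{2/3}$ has gap at most $C\sqrt{L/G_*}$, and the selection $n_g\propto a_g$ has gap at most $C\sqrt{G/L}$.*

Hu et al. justify proportional sampling by forcing all groups to share one decision. Theorem 3.2 gives a justification with separate decisions. With equal noise levels, proportional sampling is asymptotically minimax as the required confidence tends to one.

## 4 Case Study: The Vaccine Trial Revisited

We use Case 1 of the COVID-19 example in Hu et al. (2024). There are $N=9320$ participants. The younger and older groups have weights $0.83$ and $0.17$, and noise levels $\sqrt{s_{0,g}^2+s_{1,g}^2}$ of $11.79\%$ and $22.08\%$. The older group thus holds $27.7\%$ of the total stake.

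By the proof of Theorem 3.1, the 95% guarantee of any selection is the $\varepsilon$ at which $\Phi(u_1)\Phi(u_2)=0.95$. Table 1 reports rounded numerical solutions.

| Selection | Share aged 65+ | Worst-case mean regret | Worst-case 95% quantile |
|---|---|---|---|
| Quantile-minimax, from (12) | 23% | 4.72 | **28.0** |
| Two-thirds rule | 35% | **4.60** | 29.3 |
| Proportional to population | 17% | 4.94 | 28.6 |
| Egalitarian | 78% | 6.23 | 50.1 |

*Table 1: Regret in units of $10^{-4}$. The last three selections and their mean regrets are from Hu et al. (2024).*

The two criteria rank the two-thirds rule and proportional sampling in opposite orders. The older group stays above its population share only because its outcomes are noisier. With equal noise levels, (12) would give it about 11% of the sample, against 26% under the two-thirds rule.

## 5 Discussion

Table 2 summarizes the results. The two criteria agree on the exponent when minorities are numerous, and point in opposite directions when they are few.

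| Number of minorities | Expected regret | Quantile regret |
|---|---|---|
| Fixed | $a^{2/3}$ | $a^2\log(1/a)$ |
| $c\log_2(1/a)$, with $0<c\le2/3$ | $a^{2/3}$ | $a^{2-2c+o(1)}$ |
| $c\log_2(1/a)$, with $c>2/3$ | $a^{2/3}$ | $a^{2/3}$ |

*Table 2: Order of the sample share of an average minority with stake $a$.*

These results describe what a high-probability guarantee rewards, and are not a recommendation to enroll fewer minority participants. A quantile gives no weight to errors that leave total regret below the threshold. A planner who finds this unacceptable, but cares about the tail, can use the expected shortfall $\mathrm{ES}$, the mean of the worst $\eta$ fraction of outcomes. Let $R_L$ and $R'$ be the independent regrets in the large groups and the minorities. Jensen's inequality and subadditivity give
$$
\mathrm{ES}(R_L)+\mathbb ER'\le\mathrm{ES}(R_L+R')\le\mathrm{ES}(R_L)+\mathbb ER'/\eta.
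$$
The minorities then contribute a term of order $\sum_g a_g/\sqrt{n_g}$, as they do under the mean, and the exponent $2/3$ returns.

Like Hu et al., we require one treatment for everyone in a group. Under nonlinear criteria, treating a fraction of a group can help (Kitagawa, Lee and Qiu, 2022). Our results do not cover that larger class of decisions.

## References

- Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25.
- Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* 26.
- Eaton, M. L. (1967). Some optimum properties of ranking procedures. *Ann. Math. Statist.* 38.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35.
- Guggenberger, P., Mehta, N. and Pavlov, N. (2026). Minimax regret treatment rules with finite samples when a quantile is the object of interest. arXiv:2601.03428.
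- Hu, Y., Zhu, H., Brunskill, E. and Wager, S. (2024). Minimax-regret sample selection in randomized experiments. arXiv:2403.01386.
- Kitagawa, T., Lee, S. and Qiu, C. (2022). Treatment choice with nonlinear regret. arXiv:2205.08586.
- Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. Preprint.
- Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.
- Manski, C. F. and Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *PNAS* 113.
- Manski, C. F. and Tetenov, A. (2023). Statistical decision theory respecting stochastic dominance. arXiv:2308.05171.
- Ouhamma, R., Degenne, R., Gaillard, P. and Perchet, V. (2021). Online sign identification: Minimization of the number of errors in thresholding bandits. arXiv:2110.09133.
- Samuels, S. M. (1966). On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.* 37.
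- Stoye, J. (2009). Minimax regret treatment choice with finite samples. *J. Econometrics* 151.
- Tao, C., Blanco, S., Peng, J. and Zhou, Y. (2019). Thresholding bandit with optimal aggregate regret. arXiv:1905.11046.
- Zhou, Y., Chen, X. and Li, J. (2014). Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*.

# Supplemental Materials

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

If $d_1,d_2<1$, the event in (1) requires $d_1+d_2\ge1$ and errors in both groups. If exactly one $d_g$ equals 1, the event is that this group errs. If both equal 1, it is that either group errs. Hence $F=\max\{F_\vee,F_\wedge\}$, where
$$
F_\vee=1-\Phi(u_1)\Phi(u_2),\qquad F_\wedge=\max_{0\le d\le1}\Phi^c(du_1)\,\Phi^c((1-d)u_2).
$$
Put $y_g=u_g^{-2}$. We claim that at a feasible point with $u_1>u_2$, each branch attaining the maximum has a strictly smaller derivative in $y_1$ than in $y_2$.

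For the first branch,
$$
\frac{\partial F_\vee}{\partial y_g}=\frac{\Phi(u_1)\Phi(u_2)}2\cdot\frac{u_g^3\phi(u_g)}{\Phi(u_g)},
$$
so it suffices to show $u_1^3\phi(u_1)<u_2^3\phi(u_2)$. The function $u^3\phi(u)$ increases up to $\sqrt3$ and then decreases, which settles the case $u_2\ge\sqrt3$. If $u_2<\sqrt3$, then $\Phi(u_2)<0.96$, and feasibility forces $u_2>1.6$ and $u_1>2$. The inequality then follows from $1.6^3e^{-1.28}>1.13>8e^{-2}$.

If the second branch attains the maximum, its maximizer $d$ is interior, since the endpoints give less than $F_\vee$. The maximizer is also unique, by strict log-concavity of $\Phi^c$. With $t_1=du_1$ and $t_2=(1-d)u_2$, it satisfies $u_1h(t_1)=u_2h(t_2)=:\kappa$, so $t_1<t_2$. By the envelope theorem,
$$
\frac{\partial\log F_\wedge}{\partial y_g}=\frac{u_g^2t_gh(t_g)}2=\frac{\kappa^2}2\cdot\frac{t_g}{h(t_g)}.
$$
Since $t/h(t)=\int_0^\infty e^{-s-s^2/(2t^2)}\,ds$ is strictly increasing, the claim follows.

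Now suppose that an optimum has $n_1/n_2\ge a_1/a_2$. Then $a_1/y_1\ge a_2/y_2$, and in particular $u_1>u_2$. In the direction $(1,-1)$, the cost $\sum_ga_g^2/y_g$ has nonpositive derivative, while each active branch has negative derivative. In the direction $(1+\gamma,-1)$, for small $\gamma>0$, all these derivatives are negative. This contradicts optimality.

Also $u_1\ge u_2$ at an optimum, since otherwise swapping the coordinates would lower the cost. This gives $n_1/n_2\ge(a_1/a_2)^2$.

Finally, $F_\vee\le0.05$ implies $u_1,u_2>1.64$. Log-concavity then gives $F_\wedge\le\Phi^c(0.82)^2<0.05$. So for $\eta=0.05$, the constraint in (2) is exactly $\log\Phi(u_1)+\log\Phi(u_2)\ge\log0.95$. The program is convex with a strictly convex objective, and (12) is its optimality condition. ∎

### A.2 Proof of Theorem 3.2

Here $c$ and $C$ denote positive universal constants whose values may change. We regard $H^\eta$ and $\bar H$ as functions of $v$.

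**Lemma A.1.** *For $\eta\le0.05$:*

*(a) $C_0\|v\|_1+c\sqrt L\|v\|_2\le\bar H\le C_0\|v\|_1+C\sqrt L\|v\|_2$.*

*(b) $\big|\bar H-\sqrt{2L}\|v\|_2\big|\le2\|v\|_1$.*

*(c) $\max\{C_0\|v\|_1,\ \bar H-C\|v\|_2\}\le H^\eta\le\bar H$.*

Let $v^*$ come from a quantile-minimax selection, with value $H^*$. By (c) and $\|v\|_2\le\|v\|_1$, we have $\bar H(v^*)\le CH^*$. Then (a) gives
$$
\|v^*\|_2\le CH^*/\sqrt L.\tag{13}
$$

Let $v'$ come from the two-thirds rule. By Hölder's inequality it minimizes $\|v\|_1$, and it satisfies $\|v'\|_2=\|v'\|_1/\sqrt{G_*}$. By (a) and (c),
$$
\bar H(v')\le C_0\|v^*\|_1+CH^*\sqrt{L/G_*}\le H^*\big(1+C\sqrt{L/G_*}\big).\tag{14}
$$
This proves the bound for the two-thirds rule. Since $H^\eta(\bar{\mathbf n})\le\bar H(\bar{\mathbf n})\le\bar H(v')$, it also proves the bound for $\bar{\mathbf n}$ when $L$ is below any fixed constant.

For larger $L$, (a) and (c) give $C_0\|v^*\|_1+c\sqrt L\|v^*\|_2\le H^*\le\bar H(v')$. The first inequality in (14) then yields $\|v^*\|_2\le CH^*/\sqrt{G_*}$. Combining this with (13),
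$$
H^\eta(\bar{\mathbf n})\le\bar H(v^*)\le H^*+C\|v^*\|_2\le H^*\big(1+C/\sqrt{L+G_*}\big).
$$

Lastly, let $v''$ come from $n_g\propto a_g$, which minimizes $\|v\|_2$. By (b) and (c),
$$
H^\eta(v'')\le(\sqrt{2L}+2\sqrt G)\|v^*\|_2\le H^*+C\sqrt G\|v^*\|_2,
$$
and (13) completes the proof. ∎

## B Proof of Lemmas

*Proof of Lemma 2.1.* Put $d_g=\alpha_g|\tau_g|/\varepsilon$. Under the stated rule, $R/\varepsilon$ has the law of the sum in (1). Its worst-case tail probability is therefore $F(u)$.

The lower bound is a symmetrization argument of the kind used by Eaton (1967) and Stoye (2009). Fix the magnitudes $|\tau_g|$ at a maximizer of (1), and draw the signs independently and uniformly. Let the treated and control means be
$$
\frac{\tau_gs_{1,g}^2}{s_{0,g}^2+s_{1,g}^2}\qquad\text{and}\qquad-\frac{\tau_gs_{0,g}^2}{s_{0,g}^2+s_{1,g}^2}.
$$
Given the data, the signs are independent, with log-odds $n_g|\tau_g|\hat\tau_g/(s_{0,g}^2+s_{1,g}^2)$, where $\hat\tau_g$ is the difference in means. For any decision vector, the error indicators are therefore conditionally independent. Following the sign of $\hat\tau_g$ minimizes each error probability simultaneously. Since $\{R\ge\varepsilon\}$ is increasing in the error indicators, this rule is Bayes. Its Bayes risk is $F(u)$. ∎

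*Proof of Lemma 2.2.* For fixed $d$, the probability in (1) is multilinear in the error probabilities. Its $g$-th partial derivative is the probability $P_g\in[0,1]$ that group $g$ is pivotal. This gives monotonicity, Lipschitz continuity and the upper bound. Symmetry is clear, and taking $d$ to be a coordinate vector gives $F(u)\ge\Phi^c(u_g)$.

Let $\mathcal U\subset[u_-,u_+]^k$ with $u_->0$, and put $p_0=\Phi^c(u_+)^k$. Take $d$ optimal at $u$, and a minimal set $J$ with $\sum_{g\in J}d_g\ge1$. At $(1-x)u$, every error configuration has probability at least $p_0$. Hence $P_g\ge p_0$ for $g\in J$. With this $d$ held fixed, the derivative of the probability in $x$ is
$$
\sum_gP_g\,d_gu_g\,\phi((1-x)d_gu_g)\ge p_0u_-\phi(u_+).
$$
Integrating gives the lower bound. ∎

*Proof of Lemma 2.5.* Take $c_2$ and $p_0$ as in the previous proof, and set $A=2c_2/p_0$ and $x_0=1/A$. For any $d$,
$$
\mathbb P(Y+Y'\ge1)\le\mathbb P(Y\ge1-x_0,\ Y+Y'\ge1)+F(x_0w).
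$$
If $Y$ takes no value in $[1-x_0,1)$, the first term is at most $F(u)$. Otherwise, let $1-x$ be its smallest value in that interval. This value has probability at least $p_0$, and on it the threshold is missed whenever $Y'<x$. The first term is thus at most
$$
\mathbb P(Y\ge1-x)-p_0\,\mathbb P(Y'<x)\le F(u)+c_2x-p_0(1-e^{-Ax})\le F(u),
$$
where we used $1-e^{-y}\ge y/2$ for $y\in[0,1]$.

When $k=1$, write the large group's coefficient as $1-x$. For $x=0$, the probability is at most $\Phi^c(u)+F(w)$. For $x>0$, it is at most $\Phi^c((1-x)u)F(xw)+F(w)$. The claim follows because $\Phi^c((1-x)u)\le\Phi^c(u)e^{uh(u)x}$. ∎

*Proof of Lemma 2.6.* Write $f_m(y)=\max_{t\ge0}\mathbb P(\sum_gt_gB_g\ge y)$, where $B_g=I(Z_g>t_g)$ and the $Z_g$ are independent standard Gaussians. On this event, some nonempty subset of the $Z_g$ sums to at least $y$. A union bound gives the first inequality. In particular, $f_m(y)\le e^{-y/2}$ for $y\ge2m$.

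Let $Q(y)=2^m(1-f_m(y))$, so that $f_m(y)\le\exp\{-2^{-m}Q(y)\}$. With probability at least $2^{-m}$ no group errs, so $Q\ge1$. Together with the bound for $y\ge2m$, this shows that some $\rho_m>0$ works for each $m$. It remains to prove that, as $m\to\infty$,
$$
Q(y)\ge(1-o(1))\,e\beta my\quad\text{uniformly on }(0,2m].\tag{15}
$$

Fix an integer $r\ge1$, and suppose that exactly $j$ of the $t_g$ are below $y/r$. The sum stays below $y$ if at most $r$ of these $j$ groups err and no other group does. All error probabilities are at most $1/2$, so
$$
Q(y)\ge\min_{0\le j\le m}\ \{2\Phi(y/r)\}^{m-j}\sum_{i\le r}\binom ji.
$$

For $y\le1/3$, take $r=1$. The expression being minimized is log-concave in $j$, so
$$
Q(y)\ge\min\{(2\Phi(y))^m,\ m+1\}.
$$
The second term exceeds $e\beta my$ because $e\beta<3$. If $y\ge m^{-1/2}$, the first term exceeds the second for large $m$. If $y<m^{-1/2}$, the inequality $e^s\ge es$ bounds the first term below by $em\log(2\Phi(y))=(1-o(1))e\beta my$.

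For $1/3<y\le2m$, take $r=3$. Splitting at $j=m/2$ gives, for large $m$,
$$
Q(y)\ge\min\Big\{(2\Phi(1/9))^{m/2},\ \binom{\lceil m/2\rceil}3\Big\}\ge6m^2\ge e\beta my.
$$
This proves (15). ∎

*Proof of Lemma 2.7.* For the first bound, take $d_g=1/m$ and require all groups to err. Since $h(t)\le t+1$, we have $\Phi^c(t)\ge\frac12e^{-t^2/2-t}$. Multiply these inequalities at $t=w_g/m$, and use $\sum_gw_g\le m\bar w$.

For the second bound, take $d_g=1/j$. The threshold is missed only when fewer than $j$ groups err. Each such configuration has probability at most $\prod_g\Phi(xw_g/j)$, and $\Phi(t)\le\frac12e^{\beta t}$. ∎

*Proof of Lemma A.1.* We first collect properties of $\psi$. For $x>0$, the maximizer $t=t(x)$ is the unique root of
$$
h(t)=\frac{x}{1-e^{-xt}},
$$
since the left side increases in $t$ and the right side decreases. It is smooth in $x$. The right side lies between $\max\{x,1/t\}$ and $x+1/t$. Thus $t(x)=x+O(1)$ as $x\to\infty$. As $x\to0$, $t(x)$ tends to the root $t_*\approx0.75$ of $th(t)=1$, which maximizes $t\Phi^c(t)$.

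For a standard Gaussian $Z$, we have $\psi(x)\le\log\mathbb Ee^{x|Z|}\le x^2/2+x$. Taking $t=x$ gives $\psi(x)\ge x^2/2-x-\log2$, and also $\psi\ge0$. Hence $|\psi(x)-x^2/2|\le2x$, which proves (b).

Let $p=\Phi^c(t)$ and $q=pe^{xt-\psi(x)}$. Then $\psi'=tq$ and $1-q\le e^{-\psi}$, so $t^2q(1-q)$ is bounded. The function $K(x)=x\psi'(x)-\psi(x)$ is the Kullback–Leibler divergence of Bernoulli($q$) from Bernoulli($p$), and is positive and continuous. With $p_*=\Phi^c(t_*)\approx0.226$, the ratio $K(x)/x^2$ tends to $t_*^2p_*(1-p_*)/2$ at zero and to $1/2$ at infinity. Therefore
$$
cx^2\le K(x)\le Cx^2.\tag{16}
$$
Since $(\psi/x)'=K/x^2$ and $\psi(x)/x\to C_0$ at zero, we get $C_0x+cx^2\le\psi(x)\le C_0x+Cx^2$. Optimizing over $\kappa$ proves (a).

For (c), let $R_t=\sum_gv_gt_gB_g$, with independent $B_g\sim\text{Bernoulli}(\Phi^c(t_g))$. By Lemma 2.1, $H^\eta$ is the least $\varepsilon$ with $\sup_t\mathbb P(R_t\ge\varepsilon)\le\eta$. Markov's inequality applied to $e^{\kappa R_t}$ gives $H^\eta\le\bar H$.

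Next we use the fourth moment method (Berger, 1997). Take $t_g=t_*$ and $W=R_t-C_0\|v\|_1$, which has mean zero. The summands have negative fourth cumulants, because $p_*(1-p_*)>1/6$. So $\mathbb EW^4\le3(\mathbb EW^2)^2$, and the Cauchy–Schwarz and Hölder inequalities give
$$
\mathbb P(W>0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac1{12}>\eta.
$$
Thus $H^\eta\ge C_0\|v\|_1$. By (a), this proves all of (c) when $L$ is bounded.

For large $L$ we use Cramér's change of measure. Put $L'=L-C_1\sqrt L\ge L/2$, with $C_1$ chosen below, and choose $\kappa$ so that $\sum_gK(\kappa v_g)=L'$. By (16), $\kappa\|v\|_2\asymp\sqrt L$, with constants independent of $C_1$.

Take $t_g=t(\kappa v_g)$ and tilt the law by $e^{\kappa R_t}$. Under the tilted law, $R_t$ has mean
$$
\mu=\frac{L'+\sum_g\psi(\kappa v_g)}\kappa\ge\bar H-\frac{C_1\sqrt L}\kappa.
$$
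Its standard deviation satisfies $\sigma\le C\|v\|_2$, because $t^2q(1-q)$ is bounded. In particular, $\kappa\sigma\le C_2\sqrt L$ for a universal $C_2$. By Chebyshev's inequality, the event $|R_t-\mu|\le2\sigma$ has tilted probability at least $3/4$. Undoing the tilt,
$$
\mathbb P(R_t\ge\mu-2\sigma)\ge\tfrac34e^{-L'-2\kappa\sigma}\ge\tfrac34\,\eta\,e^{(C_1-2C_2)\sqrt L}.
$$
With $C_1=2C_2+1$, the right side exceeds $\eta$. Hence $H^\eta\ge\mu-2\sigma\ge\bar H-C\|v\|_2$. ∎
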